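# When Is an Inverse-Hessian Score Optimal for Membership Inference?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suri, Zhang and Evans (2024) derived an inverse-Hessian formula for optimal membership inference against stochastic gradient descent (SGD). Their derivation treats the trained parameters as Gaussian, and their attack requires every other training record. We prove an optimality theorem for the minibatch SGD recursion itself, with momentum, non-quadratic losses, general gradient covariance, and any number of records hidden from the adversary. It gives the membership posterior and the optimal ROC curve in closed form, with an error that is small relative to the leakage. The theorem reaches dimension $d=o(n)$ for $n$ records, where the parameters can be asymptotically singular to their Gaussian approximation. It requires perturbing the parameters by a vanishing fraction of their own fluctuation. We show that neither the perturbation nor the condition $d=o(n)$ can be dropped in general. For least squares with hidden training data, we remove the perturbation.

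## 1 Introduction

A membership inference attack gives a lower bound on what a model discloses about its training data. An attack that is provably optimal also gives an upper bound, which makes it much more useful to an auditor.

Sablayrolles et al. (2019) showed that the loss on the target suffices for optimal inference when the parameters follow a Gibbs distribution. Suri et al. (2024) argued that SGD behaves differently. Their main result (Theorem 3.2 there) expresses the optimal score through inverse-Hessian vector products and leads to the Inverse Hessian Attack (IHA).

That result rests on four simplifications. The loss is quadratic, the gradient covariance is proportional to the Hessian, the target changes neither the Hessian nor the minimum loss, and the stationary distribution is Gaussian. The resulting error is not bounded, and an expectation over the other records is left unevaluated. Later likelihood-ratio attacks on SGD also adopt a Gaussian model (Michel et al., 2026). Gaussian approximations in Wasserstein distance (Wang et al., 2026; Seo, 2026) do not by themselves control likelihood ratios.

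**Contributions.** We first show that the Gaussian model can fail even for the simplest quadratic loss (Section 3.1). We then determine the optimal score without any of the four simplifications, for every level of knowledge about the other records (Theorem 3.2). For least squares we evaluate the posterior given the exact parameters (Theorem 3.3). Our score reduces to a corrected form of IHA in the setting of Suri et al. (Section 3.3). We verify our assumptions for high-dimensional logistic and linear regression (Section 4).

## 2 Preliminaries

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The quadratic Wasserstein and total variation distances between laws are $W_2$ and $\mathrm{TV}$. The sigmoid is $\operatorname{sig}$, and $\Phi$ is the standard normal distribution function. The vectors $N,N'$ are standard Gaussian and independent of the variables they are added to.

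### 2.1 Membership Inference

Let $f(w,z)=\ell(w,z)+\frac\alpha2|w|^2$ be twice continuously differentiable in $w\in\mathbb R^d$. In the dataset $D=(z_1,\dots,z_n)$, the first $n-k$ records are fixed and known to the adversary. The last $k$ are hidden, and are drawn independently from a known distribution $\mathcal D$.

The target $z\sim\mathcal D$ and its membership $m\sim\mathrm{Bernoulli}(\gamma)$ are drawn independently. The parameters $w$ are trained on $D$ if $m=0$, and on $D$ together with $z$ if $m=1$.

**Definition 2.1 (Membership Inference at Resolution $\tau$).** The adversary observes $z$ and $\tilde w=w+\tau N$. The optimal inference is
$$\mathcal M_\tau(\tilde w,z)=\mathbb P(m=1\mid\tilde w,z).$$
For a given target, $\mathrm{TPR}_z(\beta)$ is the largest true positive rate of any test with false positive rate at most $\beta$.

The auditor who runs IHA has $k=0$. The posterior defined by Sablayrolles et al. and Suri et al. corresponds to $k=n$ and $\tau=0$, except that we fix the number of other training records.

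### 2.2 Discrete-time SGD Dynamics

SGD with learning rate $\lambda$, momentum $\mu\in[0,1)$ and batch size $S$ is
$$h_t=\mu h_{t-1}+G_t(w_{t-1}),\qquad w_t=w_{t-1}-\lambda h_t,\qquad G_t(w)=\frac1S\sum_{j=1}^S\nabla f(w,z_{t,j}).$$
The $z_{t,j}$ are sampled uniformly with replacement from the training set. As in Suri et al., $w$ is a draw from the stationary distribution. If that distribution does not exist or is not unique, any output rule may be used.

Let $L_D=\frac1n\sum_if(\cdot,z_i)$, and let $\hat w$ solve $\mathbb E\nabla L_D(\hat w)=0$. Define
$$g(z)=\nabla f(\hat w,z),\quad H=\mathbb E\nabla^2L_D(\hat w),\quad C=\mathbb E\,\frac1n\sum_ig(z_i)g(z_i)^\top,\quad C_{\mathcal D}=\operatorname{Cov}g(z).$$
The adversary knows all of these.

Put $\eta=\lambda/(1-\mu)$. The state $v_t=(w_t-\hat w-\mu\eta h_t,\ \sqrt\mu\,\eta h_t)$ satisfies
$$v_t=Av_{t-1}-\eta BG_t(w_{t-1}),\qquad w_t-\hat w=Pv_t,$$
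where $A=\operatorname{diag}(I,\mu I)$, $B=(I,-\sqrt\mu I)^\top$ and $P=(I,\sqrt\mu I)$. At a Hessian $M$, the mean update has Jacobian $J(M)=A-\eta BMP$.

Three scales appear throughout:
$$\sigma^2=\frac\eta S+\frac k{n^2},\qquad s=\frac{\sqrt d}{n\sigma},\qquad \varepsilon^2=\frac{\eta d}S+\frac{d+\ln n}n .$$
Here $\sigma$ is the adversary's uncertainty about one coordinate of $w$, and $s$ is the influence of one record in units of $\sigma$. Our small parameter $\varepsilon$ is, up to the logarithm, the usual estimation error of SGD. Note that
$$\sigma\sqrt d\le\varepsilon,\qquad d/n\le s\varepsilon.\tag{1}$$

Fix $K\ge1$. The symbol $\lesssim$ hides factors that depend only on $K$. Call a record *smooth* if $\nabla f(\cdot,z)$ is $Kd$-Lipschitz. Call a distribution of records *regular* if, under it,
$$\mathbb E\big[(1+|g|^2/d)\,gg^\top\big]\preceq KI,\qquad \mathbb E|\nabla f(w,\cdot)-\nabla f(w',\cdot)|^2\le Kd\,|w-w'|^2\quad\text{for all }w,w'.$$
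These are the natural scalings when features have coordinates of order one.

**Assumption 1 (Regular Data).** The distribution $\mathcal D$ is regular, $\|H\|\le K$, and the target is smooth with probability at least $1-K/n$.

**Assumption 2 (Stable Training).** There is a matrix $R$ with $\|R\|,\|R^{-1}\|\le K$ such that
$$\|RJ(M)R^{-1}\|\le1-\eta/K\tag{2}$$
for $M=H$. With probability at least $1-K/n$, the dataset is *good*, meaning that:

- its empirical distribution is regular and its records are smooth;
- for every $w$, the matrix $M=\nabla^2L_D(w)$ satisfies (2) and $\|M-H\|\le K(|w-\hat w|+\varepsilon)$.

The losses of individual records need not be convex. The matrix $C$ may be singular and need not commute with $H$.

## 3 A Gaussian Posterior is not Necessary

We examine the Gaussian model (Section 3.1), state the optimal score (Section 3.2), and compare it with IHA (Section 3.3).

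### 3.1 Limitations of the Gaussian Model

**Proposition 3.1.** Let $f(w,z)=\frac12|w-z|^2$ and $\mu=k=0$.

**(a)** Let $d=1$, $\lambda=\frac12$ and $\mathcal D=\mathrm{Bernoulli}(\frac13)$. Let $D$ consist of $n/3$ ones and $2n/3$ zeros, with $n\ge6$. For every batch size, $\mathcal M_0(w,z)=m$ almost surely.

For the remaining parts, let $d\to\infty$, $\lambda=1$, $S=n$ and $\tau=\theta\sigma$ with $\theta\le1$. Let $D$ contain $n/(2d)$ copies of each signed coordinate vector $\pm\sqrt d\,e_j$, and let $\mathcal D$ be uniform on $\{\pm1\}^d$.

**(b)** If $d/n^{2/3}\to\infty$, the law of $\tilde w$ given $m=0$ is at total variation distance $1-o(1)$ from the Gaussian with the same mean and covariance.

**(c)** If $\theta=o(\sqrt{d/n})$, then $\mathrm{TPR}_z(\beta)\ge1/e-o(1)$ for every target and every fixed $\beta>0$.

The proof is in Appendix E. Both examples satisfy our assumptions with an absolute constant $K$.

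By (a), the low-order digits of $w$ can reveal membership however small $s$ is. A general theorem must therefore limit the resolution. By (b), a proof that reaches high dimension cannot replace $\tilde w$ by its Gaussian approximation in total variation.

### 3.2 Optimal Membership Inference under Minibatch SGD

Let $\Gamma_l=\eta PJ(H)^lB$ be the response of the parameters to a gradient applied $l$ steps earlier. Define
$$\Sigma=\frac1S\sum_{l\ge0}\Gamma_lC\,\Gamma_l^\top,\qquad V_\tau=\Sigma+\frac k{n^2}H^{-1}C_{\mathcal D}H^{-1}+\tau^2I,\qquad \delta=-\frac{H^{-1}g(z)}{n+1}.$$
The vector $\delta$ is the influence of the target (Koh and Liang, 2017). Our score is
$$\Lambda_\tau(\tilde w,z)=\delta^\top V_\tau^{-1}(\tilde w-\hat w)-\tfrac12b_\tau(z)^2,\qquad b_\tau(z)=(\delta^\top V_\tau^{-1}\delta)^{1/2}.\tag{3}$$
We measure how far the sum of hidden gradients is from Gaussian by
$$\chi=\frac{W_2\big(\nabla L_D(\hat w),\ \mathcal N(0,kC_{\mathcal D}/n^2)\big)}{\sigma\sqrt d}.$$

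**Theorem 3.2 (Optimal Score for SGD).** Under Assumptions 1 and 2, there is $c>0$, depending only on $K$, such that the following holds. Let $\tau=\theta\sigma$ with $0<\theta\le1$ and $\varepsilon\le c\theta^2$, and put
$$\rho=\varepsilon/\theta^3+\chi/\theta^2.$$
Then for all $\gamma,\beta\in(0,1)$,
$$\mathbb E\Big|\mathcal M_\tau(\tilde w,z)-\operatorname{sig}\Big(\Lambda_\tau(\tilde w,z)+\ln\frac\gamma{1-\gamma}\Big)\Big|\lesssim\rho s,\tag{4}$$
$$\mathbb E\big|\mathrm{TPR}_z(\beta)-\Phi\big(\Phi^{-1}(\beta)+b_\tau(z)\big)\big|\lesssim\rho s/\beta.\tag{5}$$
Moreover, $\chi\lesssim\min\{\sqrt k/(n\sigma),\sqrt s\}$. In particular, $\chi=0$ when $k=0$.

The proof is in Appendices B and C.

**Size of the error.** If $\mathbb E|g(z)|\gtrsim\sqrt d$, then $\mathbb Eb_\tau(z)\gtrsim s$, because $\|V_\tau\|\lesssim\sigma^2$. So $\rho$ is a relative error, and the theorem identifies the leading term even when the leakage tends to zero. Whenever $\varepsilon,\chi\to0$, the choice $\theta=(\varepsilon+\chi)^{1/4}$ sends both $\theta$ and $\rho$ to zero. The learning rate may remain constant, provided $\eta d/S\to0$.

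**Range of dimensions.** The condition $\varepsilon\to0$ permits every $d=o(n)$. This range is sharp for vanishing $\theta$. In Proposition 3.1(c) we have $b_\tau(z)\le1$, so the Gaussian curve is below $0.1$ at $\beta=0.01$, while the true curve is at least $1/e-o(1)$. When $d$ is proportional to $n$, this happens for every sequence $\theta\to0$.

For least squares, the hidden labels supply the smoothing themselves.

**Theorem 3.3 (Exact Parameters).** Let $k=n$ and $f(w,(x,y))=\frac12(x^\top w-y)^2$. Suppose $y=x^\top\hat w+r$, where $r\sim\mathcal N(0,1)$ is independent of $x$. Under Assumptions 1 and 2, there is $c>0$, depending only on $K$, such that if $\varepsilon(1+n\eta/S)\le c$, then (4) and (5) hold with
$$\tau=0,\qquad \rho=\varepsilon\,(1+n\eta/S)^{3/2}.$$

The proof is in Appendix D.

### 3.3 Connection with the Inverse Hessian Attack

When $C$ commutes with $H$, the stationary covariance formula of Liu et al. (2021) gives
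$$\Sigma=\frac\eta S\,CH^{-1}\Big(2I-\frac{\lambda H}{1+\mu}\Big)^{-1}.$$
Take $k=\alpha=0$, a quadratic loss, and $C=2L_*H$ with $L_*=L_D(\hat w)$, as Suri et al. do. With $u=w-\hat w=H^{-1}\nabla L_D(w)$ and $n'=n+1$, equation (3) becomes
$$\Lambda_0=\frac{S(1-\mu)}{2n'L_*}\left[\frac{g^\top u+g^\top H^{-1}g/(2n')}{1+\mu}-\frac1\lambda\Big(\frac{|H^{-1}g|^2}{n'}+2u^\top H^{-1}g\Big)\right].$$
The last two terms are their $I_1$ and $I_2$, with the target's gradient evaluated at $\hat w$. Their raw loss $\ell(w,z)$ is replaced by a self-influence correction plus $g^\top u$, which is the linearization of the calibrated loss $\ell(w,z)-\ell(\hat w,z)$. If $V_0\succeq\sigma^2I/K$, using $\Lambda_0$ in place of $\Lambda_\tau$ adds only $O(\theta^2(s+s^2))$ to (4); see Appendix C.3.

Hidden records enter through the second term of $V_\tau$. For well-conditioned covariances, $b_\tau^2$ has order $d/(k+n^2\eta/S)$. Hiding records thus starts to matter at $k\approx n^2\eta/S$. This is consistent with the degradation under partial knowledge that Suri et al. observed.

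In Theorem 3.3 we have $C=C_{\mathcal D}=H$, and the part of the score that depends on $w$ is
$$\frac n{n+1}\,r\,x^\top\Big[I+\frac{n\eta}S\,H\Big(2I-\frac{\lambda H}{1+\mu}\Big)^{-1}\Big]^{-1}(w-\hat w).$$
As $n\eta/S\to0$, the bracket tends to $I$, and the score needs only the prediction $x^\top w$. For large $n\eta/S$, it takes the inverse-Hessian form. The effective learning rate times the number of steps per epoch therefore interpolates between the black-box and white-box prescriptions.

## 4 Examples

**Proposition 4.1.**

**(a) Stability.** If $h_-I\preceq M\preceq h_+I$ with $h_->0$, and $\lambda h_+\le(1-\mu)^2/(1+\mu)$, then $\|J(M)\|\le1-\eta h_-/2$. Thus (2) holds with $R=I$.

In the remaining parts, all records are drawn independently from $\mathcal D$, with features $x\sim\mathcal N(0,\Omega)$. The spectrum of $\Omega$ lies in a fixed compact subset of $(0,\infty)$, $n$ is large, and $\lambda/(1-\mu)^2$ is at most a small constant.

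**(b) Logistic regression.** Let $\ell=\ln(1+e^{-yx^\top w})$, fix $\alpha>0$, and let $\ln n\le d\le n$. Suppose the law of $y\in\{\pm1\}$ depends on $x$ through one linear functional. For every $k$, with probability at least $1-1/n$ over the known records, Assumptions 1 and 2 hold with a constant $K$, and $\chi=O\big((s/\sqrt d)^{1/2}\big)$.

**(c) Least squares.** The model of Theorem 3.3 satisfies Assumptions 1 and 2 with a constant $K$ when $\ln n\le d\le n/\ln^2n$.

The proof is in Appendix F. For logistic regression, suppose $\ln n\le d=o(n)$, $\eta d/S\to0$ and $s=O(1)$. Then (3) is asymptotically optimal at a resolution $\tau=o(\sigma)$, for every $k$ from $0$ to $n$.

## 5 Conclusion

An inverse-Hessian score, weighted by the covariance of the adversary's uncertainty, is asymptotically optimal against stable minibatch SGD. This holds beyond the range in which the trained parameters are close to Gaussian in total variation.

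**Limitations.** The guarantees are averages over the target and do not bound worst-case records. Assumption 2 is global, so it excludes networks with several basins. We treat sampling with replacement and report no experiments. For $k=0$, the condition $\theta\gg\varepsilon^{1/3}$ suffices and $\theta\ll\varepsilon$ can fail. The exact exponent remains open.

## A Related Work

**Membership Inference.** Mahalanobis scores and Gaussian ROC curves are known for released empirical means (Sankararaman et al., 2009; Azize and Basu, 2024). Leemann et al. (2023) and Michel et al. (2026) analyze observed SGD updates through Gaussian approximations of batch gradients. Dorseuil et al. (2026) study optimal loss-based attacks on linear models. Hyland and Tople (2019) proposed viewing the randomness of SGD as a Gaussian mechanism. The closest work is Suri et al. (2024), from which we take the idea of combining the target's influence with the stationary covariance.

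**SGD Dynamics.** Contraction and linearization are standard tools for stationary SGD (Dieuleveut et al., 2020). Wang et al. (2026) and Seo (2026) prove Wasserstein approximations as the step size vanishes. We also need to track the effect of a single, rarely sampled record, with explicit dependence on the dimension.

**Gaussian Limits.** Dong et al. (2021) showed that certain log-concave additive mechanisms have Gaussian ROC curves for most shift directions. Averaging over the target plays the same role here, without log-concavity. Lemma B.1 is a Fisher–Wasserstein inequality of a known type (see Chewi et al., 2026). Lemma B.4 adapts the exchangeable-pair argument of Bonis (2020) and the interpolation of Otto and Villani (2000). Proposition 3.1 uses the Fourier idea of Erdős (1939) and a lattice obstruction like that of Zhai (2018).

## B From Wasserstein Distance to Optimal Inference

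In the first two lemmas, $Y=U+tN$ has density $p$, and $q$ is the density of $\mathcal N(0,V)$, where $V\succeq t^2I$. Put
$$W=W_2\big(U,\mathcal N(0,V-t^2I)\big),\qquad e(y)=\nabla\ln\frac pq(y).$$

**Lemma B.1.** $\mathbb E|e(Y)|^2\le4W^2/t^4$.

*Proof.* Add the noise in two halves, each of variance $t^2/2$, and let $Y'$ be the intermediate value. Compare this model with the one in which $U\sim\mathcal N(0,V-t^2I)$.

Differentiating the convolution gives $\mathbb E[Y'\mid Y=y]=y+\frac{t^2}2\nabla\ln p(y)$, and likewise for $q$. The two posterior means of $Y'$ therefore differ by $\frac{t^2}2e(y)$.

The second posterior is Gaussian with covariance at most $\frac{t^2}2I$. The variational formula for relative entropy, applied to linear functions, gives $|\frac{t^2}2e(y)|^2\le t^2\,\mathrm{KL}_y$. Here $\mathrm{KL}_y$ is the divergence of the first posterior from the second.

By the chain rule, $\mathbb E\,\mathrm{KL}_Y$ is at most the divergence between the two laws of $Y'$. By joint convexity and an optimal coupling, that divergence is at most $W^2/t^2$. ∎

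The next lemma is the reason a weak Gaussian approximation suffices. We will use it with $\|\mathbb E\delta\delta^\top\|^{1/2}\lesssim1/n$, although $|\delta|$ is of order $\sqrt d/n$.

**Lemma B.2.** Suppose the observation has law $P_0$ when $m=0$, and law $P_{1,z}$ when $m=1$. Let $\delta$ be a function of $z$, and set
$$\mathcal R=\mathrm{TV}(P_0,p)+\mathbb E\,\mathrm{TV}\big(P_{1,z},P_0(\cdot-\delta)\big)+\|\mathbb E\delta\delta^\top\|^{1/2}\,W/t^2.$$
With $b^2=\delta^\top V^{-1}\delta$ and $\Lambda(y)=\delta^\top V^{-1}y-b^2/2$, the left sides of (4) and (5) are $O(\mathcal R)$ and $O(\mathcal R/\beta)$.

*Proof.* Fix $z$ and let $\psi=\gamma e^\Lambda/(\gamma e^\Lambda+1-\gamma)$. By Bayes' rule, $\mathbb E[|\mathcal M-\psi|\mid z]$ is the total mass of
$$|\gamma(1-\psi)P_{1,z}-(1-\gamma)\psi P_0|.$$
Replacing $P_0$ by $p$ and $P_{1,z}$ by $p(\cdot-\delta)$ costs a constant times the two total variation terms. What remains is
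$$\int\frac{\gamma(1-\gamma)\,|p(y-\delta)-e^\Lambda p(y)|}{\gamma e^\Lambda+1-\gamma}\,dy\le\int\frac{|p(y-\delta)-e^\Lambda p(y)|}{1+e^\Lambda}\,dy.\tag{6}$$
Since $q(y-\delta)=e^\Lambda q(y)$, differentiating $p/q$ along a segment gives
$$p(y-\delta)-e^\Lambda p(y)=-\int_0^1\delta^\top e(y-r\delta)\;p(y-r\delta)\,\frac{q(y-\delta)}{q(y-r\delta)}\,dr.$$
By log-concavity of $q$, the last ratio is at most $e^{(1-r)\Lambda}\le1+e^\Lambda$. This cancels the denominator in (6), so (6) is at most $\mathbb E_Y|\delta^\top e(Y)|$. The function $e$ does not depend on $z$. Averaging over $z$ and using Cauchy–Schwarz and Lemma B.1 proves the first claim.

For the second claim, consider the Bayes error $\mathcal B_z(\gamma)=\mathbb E[\min(\mathcal M,1-\mathcal M)\mid z]$. We make three replacements:

1. Replace $\mathcal M$ by $\psi$, at the cost just bounded.
2. Replace the two laws by $p$ and its shift, at the cost of the total variation terms.
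3. Replace $Y$ by a coupled $Y^*\sim q$ with $\mathbb E|Y-Y^*|^2\le W^2$. Since $\min(\psi,1-\psi)$ is $1$-Lipschitz in $\Lambda$, this costs at most $\mathbb E|\delta^\top V^{-1}(Y-Y^*)|$.

The result is the Bayes error for $q$ against $q(\cdot-\delta)$. The bounds on the three costs do not depend on $\gamma$, and their average over $z$ is $O(\mathcal R)$. Neyman–Pearson duality gives
$$\mathrm{TPR}_z(\beta)=\inf_{0\le a\le1/\beta}\Big[a\beta+1-(1+a)\,\mathcal B_z\Big(\frac1{1+a}\Big)\Big].$$
For the Gaussian pair, this equals $\Phi(\Phi^{-1}(\beta)+b)$. The second claim follows. ∎

**Lemma B.3.** For any coupling of $U$ and $U'$,
$$\mathrm{TV}(U+tN,U'+tN)\le\mathbb E\min(1,|U-U'|/t).$$
If $\mathbb E[U'-U\mid U]=0$, the distance is also at most $\mathbb E|U-U'|^2/t^2$.

*Proof.* The first and second derivatives of the $\mathcal N(0,t^2I)$ density along a vector $v$ have $L^1$ norms at most $|v|/t$ and $|v|^2/t^2$. Apply Taylor's formula to first or second order. In the second case, the linear term has mean zero. ∎

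**Lemma B.4.** Let $U=\sum_jX_j$ be an $L^2$-convergent sum of independent centered vectors, with covariance $\Sigma_U$. Let $Z_j=X_j'-X_j$ for independent copies $X'_j$, and let $\Theta_j=\mathbb E|Z_j|^2Z_jZ_j^\top$. Then
$$W_2\big(U+tN,\mathcal N(0,\Sigma_U+t^2I)\big)\le\frac{(\sum_j\operatorname{tr}\Theta_j)^{1/2}}t+\frac{\sum_j\|\Theta_j\|_F}{t^3}.$$

*Proof.* By scaling and taking limits, assume that $t=1$ and the sum is finite. Use the notation above with $V=\Sigma_U+I$. Since $\nabla\ln p(Y)=-\mathbb E[N\mid Y]$, we have $Ve(Y)=\mathbb E[U-\Sigma_UN\mid Y]$.

Let $1_j=1\{|Z_j|\le1\}$ and $E_j=\exp(Z_j^\top N-|Z_j|^2/2)$. Exchanging $X_j$ and $X_j'$ shows that $\mathbb E[1_jZ_j(\varphi(Y)+\varphi(Y+Z_j))]=0$ for bounded $\varphi$. A Gaussian change of measure turns this into $\mathbb E[1_jZ_j(1+E_j)\mid Y]=0$. Also, $\mathbb E[Z_j\mid Y]=-\mathbb E[X_j\mid Y]$. Hence
$$Ve(Y)=\mathbb E\Big[\sum_jT_j-\Sigma_UN\,\Big|\,Y\Big],\qquad T_j=\tfrac121_jZ_j(E_j-1)-(1-1_j)Z_j.$$
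Given $N$, the $T_j$ are independent. Since $\mathbb E_N(E_j-1)^2=e^{|Z_j|^2}-1$, we have $\mathbb E|T_j|^2\le\operatorname{tr}\Theta_j$. By the symmetry of $Z_j$,
$$\mathbb E[T_j\mid N]-\operatorname{Cov}(X_j)N=\tfrac12\mathbb E[1_jZ_j(E_j-1-Z_j^\top N)\mid N]-\tfrac12\mathbb E[(1-1_j)Z_jZ_j^\top]N.$$
The second term has $L^2$ norm at most $\frac12\|\Theta_j\|_F$. For the first, let $x$ be the inner product of two independent copies of $1_jZ_j$. Then $x$ is symmetric and $|x|\le1$, and the squared $L^2$ norm of the term is
$$\tfrac14\mathbb E\,x(e^x-1-x)=\tfrac14\mathbb E\,x(\sinh x-x)\le\tfrac14\mathbb Ex^4\le\tfrac14\|\Theta_j\|_F^2.$$
So $\|Ve(Y)\|_{L^2}$ obeys the claimed bound.

Finally, let $Y_r=e^{-r}Y+\sqrt{1-e^{-2r}}\,V^{1/2}N'$. Its density $p_r$ solves the continuity equation with velocity $-V\nabla\ln(p_r/q)$. Differentiating Mehler's formula gives $\nabla\ln(p_r/q)(Y_r)=e^{-r}\mathbb E[e(Y)\mid Y_r]$. The Wasserstein speed of this path is therefore at most $e^{-r}\|Ve(Y)\|_{L^2}$. Integrating over $r\ge0$ gives $W_2(p,q)\le\|Ve(Y)\|_{L^2}$. ∎

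## C Proof for Theorem 3.2

Translate so that $\hat w=0$. Put $|v|_*=|Rv|$, $\kappa=\eta d/S\le\varepsilon^2$ and $\bar g=\nabla L_D(0)$. The positive constants $c_1,c_2,K_1,K_2$ depend only on $K$, and $c$ is chosen small in terms of them. Throughout, $t\in[\theta\sigma/2,\theta\sigma]$.

By (2), $\eta\le K$ and $\|\Gamma_l\|\lesssim\eta(1-\eta/K)^l$. Therefore
$$\sum_l\|\Gamma_l\|^j\lesssim\eta^{j-1}\quad(j=1,2,4),\qquad \sum_l\Gamma_l=H^{-1}.$$
To check the identity, note that $v=\eta(I-J(H))^{-1}By$ solves $(I-A)v=\eta B(y-HPv)$. The first block of this equation reads $HPv=y$. In particular, $\|H^{-1}\|\lesssim1$.

Since good datasets exist and $\mathcal D$ is regular, $\|C\|\le2K$. The vector $n\bar g$ is a sum of $k$ independent centered gradients, so
$$\mathbb E|\bar g|^2\lesssim\sigma^2d,\qquad\mathbb E|\bar g|^4\lesssim\sigma^4d^2.\tag{7}$$

Let $F_t(v)=Av-\eta BG_t(Pv)$ be the update on a good dataset $D$. For any two states,
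$$F_t(v')-F_t(v)=J(\bar M)(v'-v)-\eta B\xi.\tag{8}$$
Here $\bar M$ is the average of $\nabla^2L_D$ over the segment from $Pv$ to $Pv'$. The noise $\xi$ is centered, with $\mathbb E|\xi|^2\lesssim(d/S)|v'-v|^2$. Since $J$ is affine, $\bar M$ satisfies (2). For small $\kappa$, it follows that
$$\mathbb E|F_t(v')-F_t(v)|_*^2\le(1-c_1\eta)|v'-v|_*^2.\tag{9}$$
Runs started in the remote past thus converge in $L^2$ to the unique stationary solution $v_t$. Write $u_t=Pv_t$.

### C.1 Training without the target

**Lemma C.1.** Let $u^{\rm lin}=-\sum_l\Gamma_lG_{-l}(0)$. Then
$$\mathbb E1_{\rm good}|u_0|^2\lesssim\sigma^2d,\qquad\mathbb E1_{\rm good}|u_0-u^{\rm lin}|^2\lesssim\varepsilon^2\sigma^2d.$$

*Proof.* Fix a good $D$ and let $\omega^2=\kappa+|\bar g|^2$. Write $F_t(v)=J(\bar M)v-\eta B\bar g-\eta B\xi$, where now $\xi=G_t(Pv)-\nabla L_D(Pv)$.

By regularity and smoothness, a single sampled gradient has second moment $\lesssim d(1+|v|^2)$ and fourth moment $\lesssim d^3(1+|v|^4)$. Averaging $S$ independent samples gives
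$$\eta^2\mathbb E|\xi|^2\lesssim\eta\kappa(1+|v|^2),\qquad\eta^4\mathbb E|\xi|^4\lesssim\eta\kappa^2(1+|v|^4).$$
By convexity,
$$|J(\bar M)v-\eta B\bar g|_*^4\le(1-\eta/K)|v|_*^4+O(\eta|\bar g|^4).$$
For centered $X$, we have $\mathbb E|y+X|^4\le|y|^4+8|y|^2\mathbb E|X|^2+3\mathbb E|X|^4$. Combining these bounds with Young's inequality gives
$$\mathbb E|F_t(v)|_*^4\le\big(1-\eta/(2K)\big)|v|_*^4+O(\eta\omega^4).$$
Iterating from zero and applying Fatou's lemma yields $\mathbb E|v_t|^4\lesssim\omega^4$.

Next, apply (8) to the pair $(v_{t-1},0)$, with $\bar M_t$ and $\xi_t$ the resulting terms, and unroll the recursion:
$$u_0-u^{\rm lin}=-\sum_l\Gamma_l\big[(\bar M_{-l}-H)u_{-l-1}+\xi_{-l}\big].$$
By Assumption 2, the first part has $L^2$ norm $\lesssim\omega^2+\varepsilon\omega$. The second is a sum of martingale differences, with squared norm $\lesssim\kappa\omega^2$. Average over $D$, using (7) and (1). ∎

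**Lemma C.2.**
$$\mathbb E\,1_{\rm good}\,W_2^2\big(\operatorname{law}(u_0+tN'\mid D),\ \mathcal N(-H^{-1}\bar g,\Sigma+t^2I)\big)\lesssim\sigma^2d\,\varepsilon^2/\theta^2.$$

*Proof.* By Lemma C.1, we may replace $u_0$ by $u^{\rm lin}$. Given $D$, the vector $u^{\rm lin}+H^{-1}\bar g$ is the sum of the independent centered terms $-\Gamma_l(g(z_{-l,j})-\bar g)/S$.

Regularity gives $\|\Theta_{l,j}\|\lesssim\|\Gamma_l\|^4d/S^4$, so $\sum_{l,j}\|\Theta_{l,j}\|\lesssim\sigma^6d$. By (1) and $\varepsilon\le\theta^2$, the bound of Lemma B.4 is at most a constant times
$$\sigma^3d/t+\sigma^6d^{3/2}/t^3\lesssim\sigma\sqrt d\,\varepsilon/\theta.$$

The covariance $\Sigma_D$ of this sum is $\Sigma$ with $C$ replaced by $\hat C=\frac1n\sum_ig(z_i)g(z_i)^\top-\bar g\bar g^\top$. By independence and (7),
$$\mathbb E\|\hat C-C\|_F^2\lesssim kd^2/n^2+\sigma^4d^2\lesssim\sigma^2d^2.$$
Hence $\mathbb E\|\Sigma_D-\Sigma\|_F^2\lesssim\sigma^6d^2$. For $V,V'\succeq t^2I$,
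$$W_2\big(\mathcal N(0,V),\mathcal N(0,V')\big)\le\|V^{1/2}-V'^{1/2}\|_F\le\|V-V'\|_F/(2t).\tag{10}$$
Replacing $\Sigma_D$ by $\Sigma$ therefore costs $O(\sigma^3d/t)$ in root mean square. ∎

### C.2 The effect of the target

Let $\zeta=(\zeta_{t,j})$ be independent $\mathrm{Bernoulli}(1/(n+1))$ variables. Replacing $z_{t,j}$ by $z$ whenever $\zeta_{t,j}=1$ produces SGD with the target. Its update is $F_t(v)-\eta BQ_t(Pv)$, where
$$Q_t(u)=\frac1S\sum_j\zeta_{t,j}\big(\nabla f(u,z)-\nabla f(u,z_{t,j})\big).$$
The count $\nu_t=\sum_j\zeta_{t,j}$ has mean and variance at most $S/n$.

Let $\mathcal E$ be the event that $D$ is good and $z$ is smooth. On $\mathcal E$, given $\zeta$, the update multiplies $L^2$ distances by at most $1-c_1\eta/2+O(\kappa\nu_t)$. Since $d/n$ is small, this factor has mean square less than one. So there is a unique stationary solution $v_t'$, and it has finite second moment. Write $u'_t=Pv'_t$.

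**Lemma C.3.** Let $\Delta^{\rm lin}=-\sum_l\Gamma_lQ_{-l}(0)$, and let $\mathbb E_\zeta$ average over $\zeta$ alone. Then
$$\mathbb E1_{\mathcal E}|u_0'-u_0-\Delta^{\rm lin}|\lesssim\frac{\varepsilon\sqrt d}n,\qquad\mathbb E|\mathbb E_\zeta\Delta^{\rm lin}-\delta|\lesssim\frac{\varepsilon\sqrt d}n,\qquad\mathbb E|\Delta^{\rm lin}-\mathbb E_\zeta\Delta^{\rm lin}|^2\lesssim\frac{\sigma^2d}n.$$

*Proof.* We have $\mathbb E_\zeta\Delta^{\rm lin}=\delta-u^{\rm lin}/(n+1)$ and $\mathbb E|u^{\rm lin}|^2\lesssim\sigma^2d$. This gives the second bound. By independence of the $\zeta_{t,j}$, the third quantity is $\lesssim\sum_l\|\Gamma_l\|^2d/(Sn)\lesssim\sigma^2d/n$.

For the first bound, we take second moments conditionally on $\zeta$ and first moments over $\zeta$. This avoids overweighting the rare steps at which the target is sampled. Let
$$[X]=\big(\mathbb E[1_{\mathcal E}|X|^2\mid\zeta]\big)^{1/2},$$
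using the norm $|\cdot|_*$ for states. By (8), the difference $\Delta_t=v'_t-v_t$ satisfies
$$\Delta_t=J(\bar M_t)\Delta_{t-1}-\eta B\xi_t-\eta BQ_t(u'_{t-1}).\tag{11}$$
The $\xi_t$ remain martingale differences given $\zeta$. Let $\Xi_t=-\eta\sum_lJ(H)^lB\xi_{t-l}$. Taking $c_1\le1/K$, we get
$$[\Xi_t]^2\le(1-c_1\eta)[\Xi_{t-1}]^2+K_1\eta\kappa[\Delta_{t-1}]^2.\tag{12}$$
Given $D$, the iterate $u_{t-1}$ is independent of $z$, $\zeta$ and the batch at time $t$. Lemma C.1 gives $[u_{t-1}]\lesssim\varepsilon$. Regularity and smoothness then give
$$[Q_t(0)]\lesssim\frac{\nu_t\sqrt d}S,\qquad[Q_t(u'_{t-1})-Q_t(0)]\lesssim\frac{\nu_t}S\big(\varepsilon\sqrt d+d[\Delta_{t-1}]\big).\tag{13}$$

Define $\Psi_t\ge0$ by $\Psi_t^2=[\Delta_t]^2+c_1[\Xi_t]^2/(2K_1\kappa)$. Without the last term of (11), inequalities (9) and (12) would shrink $\Psi^2$ by the factor $1-c_1\eta/2$. The triangle inequality and (13) therefore give
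$$\Psi_t\le(1-c_1\eta/4)\Psi_{t-1}+K_2\frac{\eta\nu_t}S\big(\sqrt d+d\,\Psi_{t-1}\big).\tag{14}$$
The process $\Psi_t$ is stationary and square integrable, and $\nu_t$ is independent of $\Psi_{t-1}$. Taking means in (14) gives $\mathbb E\Psi\lesssim\sqrt d/n$. Taking mean squares gives
$$\mathbb E\Psi^2\le(1-c_2\eta)\mathbb E\Psi^2+O\Big(\frac{\eta d}{n^2}+\frac{\eta\kappa}n\big(1+d\,\mathbb E\Psi^2\big)\Big),$$
so $\mathbb E\Psi^2\lesssim\varepsilon^2/n$.

Unrolling (11) yields
$$u_0'-u_0-\Delta^{\rm lin}=P\Xi_0-\sum_l\Gamma_l(\bar M_{-l}-H)P\Delta_{-l-1}-\sum_l\Gamma_l\big(Q_{-l}(u'_{-l-1})-Q_{-l}(0)\big).$$
By Assumption 2, $\|\bar M_t-H\|\lesssim|u_{t-1}|+|\Delta_{t-1}|+\varepsilon$. Using Cauchy–Schwarz given $\zeta$, together with (13), the three terms have mean norms on $\mathcal E$ bounded by constants times
$$\sqrt\kappa\,\mathbb E\Psi,\qquad\varepsilon\,\mathbb E\Psi+\mathbb E\Psi^2,\qquad(\varepsilon\sqrt d+d\,\mathbb E\Psi)/n.$$
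Each is $\lesssim\varepsilon\sqrt d/n$. ∎

### C.3 Completing the proof

Condition on $z$, and compare both $u_0'$ and $u_0+\delta$ with
$$u_0+\delta+\Delta^{\rm lin}-\mathbb E_\zeta\Delta^{\rm lin}.$$
Use the first bound of Lemma B.3 for the first comparison, and its second bound for the other. Lemma C.3 and (1) give
$$\mathbb E_z\,\mathrm{TV}(u_0'+tN,\ u_0+\delta+tN)\lesssim\frac1n+\frac{\varepsilon\sqrt d}{nt}+\frac{\sigma^2d}{nt^2}\lesssim\frac{s\varepsilon}{\theta^2}.\tag{15}$$
With $t=\tau$, this bounds the second term of $\mathcal R$ in Lemma B.2.

Now take $t=\tau/\sqrt2$. Let $U=u_0+tN'$ when $D$ is good. Otherwise, draw $U$ from $\mathcal N(-H^{-1}\bar g,\Sigma+t^2I)$. The law of $U+tN$ is within $K/n$ of $P_0$ in total variation. Lemma C.2 and the definition of $\chi$ give
$$W_2\big(U,\mathcal N(0,V_\tau-t^2I)\big)\lesssim\sigma\sqrt d\,(\varepsilon/\theta+\chi).$$
Since $\|\mathbb E\delta\delta^\top\|\lesssim n^{-2}$, we obtain $\mathcal R\lesssim\rho s$. Lemma B.2 proves (4) and (5).

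The bound $\chi\lesssim\sqrt k/(n\sigma)$ follows from second moments. For the other bound, apply Lemma B.4 to $\bar g$, whose $k\le n^2\sigma^2$ terms have $\|\Theta_j\|\lesssim d/n^4$. For every $t>0$,
$$\sigma\sqrt d\,\chi\lesssim t\sqrt d+\frac{\sigma d}{nt}+\frac{\sigma^2d^{3/2}}{n^2t^3}.$$
Choosing $t=\sigma\sqrt s$ gives $\chi\lesssim\sqrt s$. ∎

For the remark in Section 3.3, suppose $V_0\succeq\sigma^2I/K$. Then $\|V_\tau^{-1}-V_0^{-1}\|\lesssim\theta^2/\sigma^2$. The vector $Y=U+(\tau/\sqrt2)N$ is independent of $\delta$ and has $\mathbb E|Y|^2\lesssim\sigma^2d$. Hence $\mathbb E|\Lambda_\tau-\Lambda_0|\lesssim\theta^2(s+s^2)$ at both $Y$ and $Y+\delta$. The sigmoid is bounded and Lipschitz, so the total variation bounds above transfer this to (4).

## D Proof for Theorem 3.3

Let $X$ be the design matrix of $D$, let $\mathbf r\in\mathbb R^n$ be its label noise, and put $\hat H=X^\top X/n$. Apart from the moment bound on $g$, every condition in the definition of a good dataset involves only $X$. Call $X$ *admissible* if it meets those conditions. This has probability at least $1-K/n$, and it suffices for the contraction arguments of Appendix C.

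Set $t^2=1/(6Kn)$ and $\theta=t/\sigma$, so that $\theta^{-2}=6K(1+n\eta/S)$. For admissible $X$, we have $\|\hat H^{-1}-H^{-1}\|\lesssim\varepsilon$, and both $\hat H^{-1}/n$ and $H^{-1}/n$ are at least $3t^2I$. We apply Lemma B.2 with $V=V_0=\Sigma+H^{-1}/n$.

Given the features and the sampled indices, the stationary iterates are linear in the labels. Adding $x_i^\top v$ to every training label translates the whole run by $v$. Replacing $\mathbf r$ by $\mathbf r+Xv$ therefore adds $v$ to $u_0$ and adds $(I-ax^\top)v$ to $u'_0$. Here $x$ is the target's feature vector, and $a$ is the derivative of $u_0'$ with respect to the target's label.

The vector $a$ equals $u'_0$ when $\mathbf r=0$ and the target's label is one. In that case $u_t=0$, and (14) holds conditionally on any admissible $X$ and smooth target. Since $|x|^2\le Kd$, we obtain on this event
$$\mathbb E\,|a||x|\lesssim d/n.\tag{16}$$

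**The law without the target.** Let $o=(X^\top X)^{-1}X^\top\mathbf r=-\hat H^{-1}\bar g$. Given $X$, this vector has law $\mathcal N(0,\hat H^{-1}/n)$. It is conditionally independent of $u_0-o$, which depends on the labels only through $\mathbf r-Xo$. So, given $X$, the law of $u_0$ is the convolution of
$$\operatorname{law}(u_0-o+tN'\mid X),\qquad\mathcal N(0,\hat H^{-1}/n-2t^2I),\qquad\mathcal N(0,t^2I).$$

In the first factor, replace the outcome by a draw from $\mathcal N(0,\Sigma+t^2I)$ whenever $D$ is not good. We have $|o+H^{-1}\bar g|\lesssim\varepsilon|\bar g|$. By Lemma C.2 and convexity of $W_2^2$, the modified factor is within $O(\sigma\sqrt d\,\varepsilon/\theta)$ of that Gaussian, in root mean square over $X$.

By (10), the second factor is within $O(\varepsilon\sqrt{d/n})$ of $\mathcal N(0,H^{-1}/n-2t^2I)$. For inadmissible $X$, use these two Gaussians as the first two factors.

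Let $U$ have the convolution of the first two factors as its law given $X$. Then
$$\mathrm{TV}(P_0,U+tN)\le K/n,\qquad W_2\big(U,\mathcal N(0,V_0-t^2I)\big)\lesssim\sigma\sqrt d\,\varepsilon/\theta.$$

**The effect of the target.** For admissible $X$, generate the label noise as $\mathbf r=\mathbf r^\circ+tXN$, where $\mathbf r^\circ\sim\mathcal N(0,I-t^2XX^\top)$ given $X$. Mark quantities computed from $\mathbf r^\circ$ with a circle. They are independent of $N$, and
$$u_0=u_0^\circ+tN,\qquad u'_0=u_0'^{\,\circ}+t(I-ax^\top)N.$$
Given $a$ and $x$, Pinsker's inequality shows that $\mathrm{TV}((I-ax^\top)N,N)\lesssim|a||x|$. By (16), replacing the last noise term by $tN$ costs $O(d/n)$.

The first bound of Lemma C.3 carries over to the circled quantities. Indeed, $u'_0-u_0$ changes by $t\,ax^\top N$, and each $g(z_i)$ in $\Delta^{\rm lin}$ changes by $t\,x_ix_i^\top N$. Both contributions have mean norm $\lesssim td/n\lesssim\varepsilon\sqrt d/n$. The other two bounds use only second moments, which do not increase because $\operatorname{Cov}(\mathbf r^\circ\mid X)\preceq I$.

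Thus (15) holds for the circled iterates, with inadmissible designs costing $O(1/n)$. We conclude that $\mathbb E\,\mathrm{TV}(P_{1,z},P_0(\cdot-\delta))\lesssim s\varepsilon/\theta^2$. Altogether $\mathcal R\lesssim s\varepsilon/\theta^3$, and Lemma B.2 completes the proof. ∎

## E Proof for Proposition 3.1

**(a)** Let $q$ be the fraction of ones in the training set. Then $Sw=\sum_{l\ge1}2^{-l}B_l$, where the $B_l$ are independent $\mathrm{Binomial}(S,q)$ variables. Modulo one, multiplication by two shifts this sequence. By the ergodic theorem, the averages of $\exp(2\pi i\,2^jSw)$ over $j$ converge almost surely to a constant of modulus
$$\prod_{l\ge1}\big(1-4q(1-q)\sin^2(\pi2^{-l})\big)^{S/2}.$$
This is positive and strictly decreasing for $q\in(0,\frac12)$. The two possible fractions, $\frac13$ and $(n/3+z)/(n+1)$, are distinct and lie in that interval. So $w$ determines $m$.

**(b)** Here $w$ is the mean of one batch, and $\operatorname{Cov}\tilde w=(1+\theta^2)I/n$. Each coordinate of $\sqrt n\,\tilde w$ has fourth cumulant $(d-3)/n$ and bounded eighth moment. The mean of
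$$T=\frac1d\sum_j(\sqrt n\,\tilde w_j)^4$$
thus exceeds its Gaussian value by $(d-3)/n$.

Given the number of batch elements on each axis, the coordinates are independent, and their fourth moments increase with these counts. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the summands of $T$ have nonpositive covariances. Hence $\operatorname{Var}T=O(1/d)$ under both laws. Chebyshev's inequality separates the laws when $d/n\gg d^{-1/2}$.

**(c)** Let $h=\sqrt d/n$ and $T=d^{-1/2}\sum_jz_j\sin(2\pi\tilde w_j/h)$, where $z_j$ now denotes a coordinate of the target. If the target occurs $\nu$ times in the last batch, then $w-\nu z/n\in h\mathbb Z^d$. Therefore
$$T=d^{-1/2}\sum_j\sin\big(2\pi\nu/\sqrt d+2\pi(\tau/h)z_jN_j\big).$$
Since $\tau/h=\theta\sqrt{n/d}\to0$, for fixed $\nu$ the variance of $T$ tends to zero and its mean tends to $2\pi\nu$. A non-member has $\nu=0$. A member has $\nu=1$ with probability tending to $1/e$. The test $T>\pi$ proves the claim. ∎

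## F Proof for Proposition 4.1

**(a)** Diagonalizing $M$ splits $J(M)$ into blocks
$$\begin{pmatrix}1-x&-\sqrt\mu\,x\\ \sqrt\mu\,x&\mu(1+x)\end{pmatrix},\qquad \eta h_-\le x\le\frac{1-\mu}{1+\mu}.$$
With $T=1+\mu-(1-\mu)x\ge2\mu$, the norm of a block is
$$\tfrac12\Big(\sqrt{T^2+4\mu x^2}+1-\mu-(1+\mu)x\Big)\le1-x+x^2/2\le1-x/2.$$

For the remaining parts, constants may depend on $\alpha$ and the spectral bounds for $\Omega$. We use two consequences of Bernstein's inequality and a net argument (Vershynin, 2018). Each holds with probability at least $1-2e^{-u}$:

- For fixed weights $a_i\ge0$, $\ \|\sum_ia_ix_ix_i^\top\|\lesssim\sum_ia_i+(d+u)\max_ia_i$.
- For $k$ independent vectors with bounded sub-Gaussian norm, the sum of their outer products is within $O(\sqrt{k(d+u)}+d+u)$ of its mean in operator norm.

**(b)** The first fact and a union bound show that, with probability at least $1-n^{-2}$,
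$$\Big\|\sum_{i\in I}x_ix_i^\top\Big\|\lesssim d+|I|\ln\frac{en}{|I|}\quad\text{for all nonempty }I\subseteq\{1,\dots,n\}.\tag{17}$$
By Markov's inequality, with probability at least $1-1/n$ over the known records, (17) fails with conditional probability at most $1/n$. Fix such records.

Comparing the expected loss at $\hat w$ and at zero gives $|\hat w|^2\le2\ln2/\alpha$. Also, $g=\phi x+\alpha\hat w$ for a scalar $\phi$ with $|\phi|\le1$. Gaussian moment and tail bounds give Assumption 1. The cases $|I|=1$ and $|I|=n$ of (17) give smoothness, empirical regularity, and $\alpha I\preceq\nabla^2L_D\preceq O(1)I$. Part (a) then gives (2).

The second fact gives $\|\nabla^2L_D(\hat w)-H\|\lesssim\sqrt{d/n}$ with probability at least $1-2/n$. Moreover,
$$\|\nabla^2L_D(\hat w+u)-\nabla^2L_D(\hat w)\|\le\sup_{|v|=1}\frac1n\sum_i\min(1,|x_i^\top u|)\,(x_i^\top v)^2.$$
Remove the $d$ indices with the largest $|x_i^\top u|$, and the $d$ with the largest $|x_i^\top v|$. By (17), they contribute $\lesssim(d/n)\ln(en/d)\lesssim\sqrt{d/n}$. For $j\ge d$, (17) bounds the $j$-th largest squared projection on any unit vector by $O(\ln(en/j))$. By Hölder's inequality, the other indices contribute
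$$\lesssim\frac{|u|}n\sum_j\ln^{3/2}(en/j)\lesssim|u|.$$
This proves Assumption 2.

To bound $\chi$, write $x=\Omega^{1/2}\xi$. The scalar $\phi$ depends only on the label randomness and on the projection $\xi^\parallel$ of $\xi$ onto a fixed plane. Summing over hidden records, $\sum_i\phi_i\xi_i^\perp$ is $(\sum_i\phi_i^2)^{1/2}$ times a standard Gaussian that is independent of all $(\phi_i,\xi_i^\parallel)$. Replacing this factor by $(k\,\mathbb E\phi^2)^{1/2}$ has mean squared cost at most
$$d\,\mathbb E\Big|\sum_i\phi_i^2-k\,\mathbb E\phi^2\Big|\le d\sqrt k.$$
By Lemma B.4 with $t=k^{1/4}$, the centered planar sum is within $O(k^{1/4})$ of its Gaussian counterpart. The two parts are uncorrelated, so
$$\chi\lesssim\frac{k^{1/4}}{n\sigma}\le(n\sigma)^{-1/2}=(s/\sqrt d)^{1/2}.$$

**(c)** Here $H=\Omega$ and $g=-rx$, so Gaussian moment and tail bounds give Assumption 1. The two facts give $\max_i|x_i|^2\lesssim d$ and $\|\hat H-\Omega\|\lesssim\sqrt{d/n}$ with probability $1-O(1/n)$. Together with (a), these imply every condition except the empirical moment bound on $g$.

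For that bound, condition on the label noise and apply the first fact with $a_i=r_i^2+r_i^4$. With probability $1-O(1/n)$, we have $\sum_ia_i\lesssim n$ and $\max_ia_i\lesssim\ln^2n$. Hence $\|\sum_ia_ix_ix_i^\top\|\lesssim n+d\ln^2n\lesssim n$, as required. ∎
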